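\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Local stability implies global stability:\\ Compound TCP with large windows in two symmetric small-buffer topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ghosh, Jagannathan and Raina gave necessary and sufficient conditions for the local stability of fluid models of Compound TCP with small Drop-Tail buffers. We show that, in two of their topologies, the same conditions decide global stability. The first is a single bottleneck with a common round trip time. The second has two edge routers feeding a core router, with equal buffers, equal per-flow capacities and a common round trip time. In both, the equilibrium attracts every positive solution up to and including the Hopf boundary, and is unstable beyond it. We assume buffers of at least two packets and explicit upper bounds on the equilibrium gain and loss probability. With the default protocol parameters, these bounds hold whenever the equilibrium window is at least $16$ packets. We also show that the conclusion can fail when the routers are not alike: a limit cycle may then coexist with a locally stable equilibrium.
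\end{abstract}

\section{Introduction}
In a router with a small Drop-Tail buffer, the buffer size acts as a gain in the feedback loop of TCP \cite{RW}. Too large a gain produces limit cycles, which synchronise the flows and lower the link utilisation. Buffer sizing rules are therefore often derived from a linearised fluid model. Such a rule only describes small perturbations. It leaves open whether a large perturbation can start a sustained oscillation. We settle this question for Compound TCP \cite{Tan} in two topologies studied by Ghosh, Jagannathan and Raina \cite{GJR}.

\subsection{Local stability}
The exact local stability condition for a single bottleneck is due to Raja and Raina \cite{Raja}. In \cite{GJR}, a condition of the same form is derived for two edge routers feeding a core router, when the routers are alike and the round trip times are equal (Case I of that paper). Stability is shown there to be lost through a Hopf bifurcation, and the local bifurcation analysis is continued in \cite{GJR2}. For general topologies with heterogeneous delays, sufficient conditions for local stability were obtained by Vinnicombe \cite{Vinnicombe} and, for a class that includes Compound TCP, by Prabhakar and Raina \cite{PR}.

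\subsection{Global stability}
Sufficient conditions for the global stability of related primal algorithms appear in \cite{DS,YDS,PP}. Peet and Lall \cite{PL} showed that the local and global conditions agree in certain cases for a different single-link protocol. We know of no exact global condition for the models of \cite{GJR}.

The difficulty can be seen by letting the buffer grow while the loop gain stays fixed. The single bottleneck model then tends to Wright's equation $\dot u(t)=b(1-e^{u(t-1)})$. Wright \cite{Wright} proved its global stability for $b\le3/2$. The full range $b\le\pi/2$ was reached, with computer assistance, by B\'anhelyi, Csendes, Krisztin and Neumaier \cite{BCKN} and by van den Berg and Jaquette \cite{BJ}. For equations $\dot u(t)=f(u(t-1))$ with negative Schwarzian derivative, the bound $3/2$ is proved in \cite{Liz} and, for decreasing $f$, the bound $37/24$ in \cite{Diaz}. These theorems do not apply to Compound TCP. Its right-hand side mixes the present and the delayed window non-linearly, and the multiple bottleneck model is a coupled system.

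Our contributions are as follows.

(1) For the single bottleneck, under the parameter bounds \eqref{H} below, we prove that the equilibrium is globally asymptotically stable exactly up to and including the Hopf boundary (Result~\ref{main}).

(2) Under the same bounds, we prove this for Case I of the multiple bottleneck topology. The two sets of flows may start from unrelated initial data (Result~\ref{main}).

(3) We show that local stability need not imply global stability when the core router differs from the edge routers (Result~\ref{counter}).

Several ideas are borrowed. The amplitude bounds follow the zero-crossing method of Wright \cite{Wright} and Yorke \cite{Yorke}. As in \cite{BCKN}, global stability is reduced to the absence of periodic orbits, here through the theorem of Mallet-Paret and Sell \cite{MPS}. We exclude these orbits by harmonic balance with error bounds, in the spirit of \cite{MB}; a Fourier formulation of Wright's equation is also central to \cite{BJ}. Our proof does not use the computer-assisted results. Its decimal constants are values of elementary expressions, rounded in the safe direction.

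Section \ref{sec:model} gives the models, the main result and some preliminary bounds. Sections \ref{sec:single} and \ref{sec:multi} treat the two topologies. Section \ref{sec:sizing} works out an example, and Section \ref{sec:concl} concludes.

\section{Compound TCP}\label{sec:model}
\subsection{Fluid models and main result}
Let $\tau$ be the round trip time, $B$ the buffer size and $C'$ the capacity per flow. Let $\alpha,\beta>0$ and $k$ be the protocol parameters. The average window of the $j$th set of flows obeys
\begin{equation}\label{model}
\dot w_j(t)=\frac{w_j(t-\tau)}{\tau}\Big(\alpha w_j(t)^{k-1}\big(1-p_j(t-\tau)\big)-\beta w_j(t)\,p_j(t-\tau)\Big).
\end{equation}
The single bottleneck has one set of flows, and the multiple bottleneck topology has two. The respective loss probabilities are
\[
p_1=\min\Big\{1,\Big(\frac{w_1}{C'\tau}\Big)^B\Big\}
\qquad\text{and}\qquad
p_j=\min\Big\{1,\Big(\frac{w_j}{C'\tau}\Big)^B+\Big(\frac{w_1+w_2}{2C'\tau}\Big)^B\Big\}.
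\]
These are the models of \cite{GJR}, with the probabilities capped at one so that arbitrary initial data make sense. Initial data are continuous and positive on $[-\tau,0]$.

The equilibrium window $w^*$ and loss probability $q$ are determined uniquely by
\begin{equation}\label{equil}
q=n_0\Big(\frac{w^*}{C'\tau}\Big)^B=\frac{\alpha (w^*)^{k-2}}{\alpha (w^*)^{k-2}+\beta},
\end{equation}
where $n_0=1$ in the first topology and $n_0=2$ in the second. Put $g=\alpha(w^*)^{k-1}$. We assume
\begin{equation}\label{H}
B\ge2,\qquad 0\le k\le1,\qquad g\le\tfrac1{16},\qquad (1-k)g\le\tfrac1{64},\qquad q\le\tfrac1{128}.
\end{equation}
For the default values $\alpha=1/8$, $\beta=1/2$, $k=3/4$, the last three bounds hold when $w^*\ge16$. For TCP Reno ($\alpha=1$, $\beta=1/2$, $k=0$) they hold when $w^*\ge64$.

\begin{result}\label{main}
Assume \eqref{H}. In either topology, the equilibrium is globally asymptotically stable if
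\begin{equation}\label{cond}
\alpha(w^*)^{k-1}\sqrt{B^2-(k-2)^2(1-q)^2}\ \le\ \cos^{-1}\Big(\frac{(k-2)(1-q)}{B}\Big),
\end{equation}
and it is unstable otherwise.
\end{result}

With strict inequality, \eqref{cond} is the local stability condition of \cite{GJR}.

\subsection{Normalisation}
Measure time in units of $\tau$, and write $x^-(t)=x(t-1)$ and $x^+(t)=x(t+1)$. The positive part of a number $y$ is $(y)_+$. Set
\[
m=2-k,\qquad a=mg(1-q),\qquad b=gB,\qquad c=b+g,\qquad \delta=\frac1{B+1}=\frac gc .
\]
By \eqref{H}, $mg\le5/64$ and $|g-a|\le1/64$. Let $W_j=w_j/w^*=e^{\delta u_j}$ and $\overline W=(W_1+W_2)/2$. The multiple bottleneck model becomes
\begin{equation}\label{sys}
\dot u_j=cW_j^-\Big(W_j^{-m}(1-qP_j)-(1-q)P_j\Big),\qquad
P_j=\min\Big\{\frac1q,\ \frac{(W_j^-)^B+(\overline W^-)^B}{2}\Big\}.
\end{equation}
The single bottleneck model is the restriction of \eqref{sys} to the diagonal $u_1=u_2=u$. Where the cap is inactive, it reads
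\begin{equation}\label{scalar}
\dot u=G(u,u^-),\qquad G(u,\xi)=c\big(e^{\delta(\xi-mu)}-\Theta(u)e^{\xi}\big),\qquad \Theta(u)=1-q+qe^{-\delta mu}.
\end{equation}

The linearisation of \eqref{scalar} is $\dot u=-au-bu^-$. Define $\omega_c$ and $b_c$ by
\[
\omega_c=\frac\pi2+\arctan\frac a{\omega_c},\qquad b_c=\sqrt{\omega_c^2+a^2}.
\]
Condition \eqref{cond} says that $b\le b_c$. The location of the characteristic roots is classical \cite{DGVW}. For $b<b_c$ they all have negative real part. For $b=b_c$ the only exceptions are the simple roots $\pm\ii\omega_c$. For $b>b_c$ some root has positive real part, which proves the instability assertion in both topologies.

Until the end of Section \ref{sec:sync} we assume \eqref{H} and $b\le b_c$. Since $b_c\le\pi/2+(a+a^2/2)/\omega_c$, we have
\begin{equation}\label{bbound}
b\le\frac\pi2+\frac{2a}3\le1.625 .
\end{equation}

\subsection{Preliminary bounds}
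\begin{lemma}\label{attr}
System \eqref{sys} has a compact global attractor $\mathcal A$, on which the cap is inactive. The same holds for its restriction to the diagonal.
\end{lemma}
\begin{IEEEproof}
We have
\[
\frac{d}{dt}W_j^m=mgW_j^-\big(1-qP_j-(1-q)P_jW_j^m\big).
\]
On each unit interval this is a linear equation for $W_j^m$, so solutions exist and stay positive for all $t\ge0$.

When $W_j\ge1$, we have $\frac d{dt}\log W_j\le gW_j^-(1-P_j)$. The right side is negative unless $(W_j^-)^B\le2$, and it never exceeds $\sqrt2\,g$. Hence $\dot W_j(t)\ge0$ with $t\ge1$ forces $W_j(t)^B\le2e^{\sqrt2b}<20$. Moreover $W_j^B$ cannot stay above $20$, since then $P_j\ge10$. So eventually $W_j^B\le20$ and $P_j\le20<1/q$. The linear equation then shows that eventually $W_j^m\ge1/25$.

The semiflow in the variables $u_j$ is thus point dissipative, and it is completely continuous for $t\ge1$. Such a semiflow has a compact global attractor, which is stable and consists of the solutions that are bounded on $\mathbb R$ \cite[Section 3.4]{Hale}.
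\end{IEEEproof}

By compactness, any linear combination of $u_1$ and $u_2$ attains its maximum over $\mathcal A$, at a time when its derivative vanishes. The next two lemmas bound such maxima.

\begin{lemma}\label{damp}
Let $\varphi\ge0$ be continuous and non-decreasing on $[0,1]$, let $I=\int_0^1\varphi$, and suppose that $\varphi(t)\ge It$. If $x(0)=0$ and $\dot x\le-0.87ax+b\varphi(1-t)$ on $[0,t_0]$, where $t_0\le1$, then $x(t_0)\le\min\{b,\pi/2\}\,I$.
\end{lemma}
\begin{IEEEproof}
Put $a_0=0.87a$ and $\varepsilon=1-t_0$. Variation of constants and Chebyshev's integral inequality give
\[
x(t_0)\le b\,\frac{1-e^{-a_0t_0}}{a_0t_0}\int_\varepsilon^1\varphi
\le\frac{b(1-\varepsilon^2/2)I}{1+a_0(1-\varepsilon)/2}\le\frac{bI}{1+a_0/2-a_0^2/8}\le\frac{bI}{1+0.426a}.
\]
Now use \eqref{bbound}.
\end{IEEEproof}

\begin{lemma}\label{onesided}
Let $0<\lambda\le1$, and let $x\in C^1(\mathbb R)$ satisfy $\dot x\le c\big(e^{\delta(x^--mx)}-\lambda e^{x^-}\big)$. If $\dot x(t_0)=0$, then $\lambda e^{x(t_0)}\le2.12$.
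\end{lemma}
\begin{IEEEproof}
Since $m\ge1$, replacing $x$ by $x+\log\lambda$ reduces the claim to $\lambda=1$. By convexity, $ce^{\delta(x^--mx)}\le ge^{x^-}+be^{-mx/B}$. Hence
\begin{equation}\label{young}
\dot x\le b\big(e^{-mx/B}-e^{x^-}\big),\qquad\text{and so}\qquad\frac d{dt}e^{mx/B}\le mg .
\end{equation}
We may suppose $x(t_0)>0$, and then $x(t_0-1)<0$. Put the last zero of $x$ before $t_0$ at time $0$, so that $t_0<1$.

By \eqref{young}, $e^{-mx(-t)/B}\le(1-5t/64)^{-1}$ for $0\le t\le2$. Integrating the resulting bound on $\dot x$ gives $x(-1-t)\ge-1.692-1.842t$ for $0\le t\le1$. A second use of \eqref{young} gives $\dot x(-t)\le1.625+0.138t-0.299e^{-1.842t}$. Therefore $x(-t)\ge-L(t)$ on $[0,1]$, where
\[
L(t)=1.625t+0.069t^2-0.162(1-e^{-1.842t})\ge1.3t .
\]
On $[0,t_0]$ we have $0\le mx/B\le mg$, so $b(1-e^{-mx/B})\ge0.87ax$. Thus Lemma \ref{damp} applies with $\varphi=1-e^{-L}\ge0.7t$, for which
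\[
1-I\ge\int_0^1e^{-1.625t}\big(1-0.069t^2+0.162(1-e^{-1.842t})\big)dt\ge0.5218 .
\]
It yields $x(t_0)\le0.7512<\log2.12$.
\end{IEEEproof}

\section{Single bottleneck with homogeneous delay}\label{sec:single}
In this section $\mathcal A$ is the attractor of the scalar equation. We bound the amplitude and the period of a periodic solution, and then show that no such solution exists.

\subsection{Amplitude of oscillations}
\begin{lemma}\label{amp}
If $b\le1.4$, then $\mathcal A=\{0\}$. In all cases, $-1.027\le(1+\delta)u\le0.617$ on $\mathcal A$.
\end{lemma}
\begin{IEEEproof}
Let $x=(1+\delta)u=(B+2)\log W$ and $\nu=B/(B+2)$. Equation \eqref{scalar} becomes
\begin{equation}\label{xeq}
\dot x=-A(t)x-bh(x^-),\qquad h(x)=\frac2\nu e^{x/2}\sinh\frac{\nu x}2,\qquad
A=mg\,\frac{1-W^{-m}}{m\log W}\,W^-(1-qP).
\end{equation}
Here $A>0$, the function $h(x)$ has the sign of $x$, and $|h(x)|\le|e^x-1|$. So every non-zero extremum of $x$ occurs less than one time unit after a zero.

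Lemma \ref{onesided} with $\lambda=1-q$ gives $e^u\le2.14$. The derivative of $\log W$ is therefore at least $-1.14g$ when $W\le1$, and it is at most $g$ when $W\ge1$. Hence $-1.14g\le\log W\le g$, which gives $0.87a\le A\le0.087$.

Let $M$ and $-N$ be the extreme values of $x$ on $\mathcal A$, and put $Y=e^M-1$ and $V=1-e^{-N}$. Take any $b_0\ge\min\{b,\pi/2\}$ and $b_1\ge\max\{1,1.045b\}$. If $x(0)=0$, then integrating \eqref{xeq} backwards gives $-b_1Vt\le x(-t)\le b_1Yt$ for $0\le t\le1$. Apply Lemma \ref{damp} to $x$ with $\varphi=1-e^{-b_1Vt}$, and to $-x$ with $\varphi=\min\{Y,e^{b_1Yt}-1\}$. We obtain
\begin{equation}\label{MN}
M\le b_0\Big(1-\frac{1-e^{-b_1V}}{b_1V}\Big),\qquad
N\le b_0\Big(Y-\frac1{b_1}\Big(\frac{Me^M}Y-1\Big)\Big).
\end{equation}
The right sides increase with $N$ and $M$ respectively. If one of $M,N$ is zero, so is the other.

Let $b\le1.4$ and suppose that $M,N>0$. Take $b_0=1.4$ and $b_1=1.47$. The inequalities $1-(1-e^{-v})/v\le3v/(6+2v)$ and $Me^M/Y-1\ge Y/2-Y^2/6$ turn \eqref{MN} into
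\[
\frac1M\ge\frac{0.97}V+0.47,\qquad \frac1N\ge\frac{1.08}Y-0.19 .
\]
Also $1/V\ge1/N+1/2$ and $1/Y\ge1/M-1/2$. Together these give $1/Y\ge1.04/Y+0.27$, which is impossible.

In general, take $b_0=\pi/2$ and $b_1=1.7$. Starting from $V\le1$ and using the two inequalities \eqref{MN} in turn gives
\[
\begin{array}{c|ccccccc}
M\le&0.816&0.706&0.661&0.639&0.627&0.621&0.617\\
N\le&1.554&1.248&1.133&1.079&1.051&1.036&1.027
\end{array}
\]
The last column is the claim.
\end{IEEEproof}

For the rest of this section let $1.4<b\le b_c$. Then $\delta\le0.0428$, $\delta m\le0.0535$ and $\nu\ge0.918$. On the square $[-1.03,0.62]^2$ we have $|\delta(\xi-mu)|\le0.082$ and $\Theta\le1.0005$, and both partial derivatives of $G$ are negative.

We use two theorems of Mallet-Paret and Sell \cite[Theorems 2.1 and 7.1]{MPS} on equations $\dot u=G(u,u^-)$ with $G$ smooth and $\partial G/\partial\xi<0$.
\begin{itemize}
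\item[(a)] The $\omega$-limit set of a bounded solution is a non-constant periodic orbit, or it contains an equilibrium.
\item[(b)] In each minimal period, a non-constant periodic solution has one maximum and one minimum, and it is strictly monotone between them.
\end{itemize}
They apply here because every solution eventually stays in $[-1.03,0.62]$, and $G$ can be modified outside the square so that $\partial G/\partial\xi<0$ everywhere.

\subsection{Period of oscillations}
\begin{lemma}\label{period}
A non-constant periodic solution has minimal period $T\le5.05$, and $\int_0^T\dot u^2\,dt\le2.48\,b$.
\end{lemma}
\begin{IEEEproof}
By (b), each intermediate level $u$ is crossed once upwards and once downwards. The two speeds add up to at most
\[
G(u,-1.03)-G(u,0.62)\le1.503c-1.65e^{-0.082}g\le1.503b .
\]
Integrating over the levels gives the second claim.

For the first, we use \eqref{xeq}. Since $|h(x)|\ge|x|e^{x/2}(1+\nu^2x^2/24)$, we have $b|h(x)|\ge\eta|x|$, where $\eta=1.4$ for $x>0$ and $\eta=0.86$ for $-1.03\le x<0$. The solution changes sign, since otherwise it would be monotone. Let $\sigma_1<1$ be the time from the preceding zero to the maximum, and $L_1$ the time from the maximum to the next zero. Define $\sigma_2<1$ and $L_2$ in the same way for the minimum. With $\ell_1=\sigma_1-(1-L_2)_+$ and $\ell_2=\sigma_2-(1-L_1)_+$,
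\begin{equation}\label{Tsum}
T=2+\big[(L_1-1)_++\ell_1\big]+\big[(L_2-1)_++\ell_2\big].
\end{equation}

Put either extremum at time $0$, drop the index, and let $X=x/x(0)$. If $L\le1$, the corresponding bracket is less than $1$. So let $L>1$. On $[0,L]$ we have $-\dot X\ge\eta(X^-)_+$.

If $\ell>0$, both $X$ and $X^-$ increase on $[-\ell,0]$. Differentiating \eqref{scalar} shows that $X$ is concave there, and it is also non-negative. Hence $-\dot X(t)\ge\eta(t-1+\ell)_+/\ell$ on $[0,1]$. For $0\le y\le\min\{1,1/\eta,L-1\}$ it follows that
\begin{align}
0\le X(1)-\eta\int_0^yX&=1-\eta y-\int_0^1|\dot X(t)|\big(1-\eta(y-t)_+\big)dt\notag\\
&\le1-\eta y-\frac{\eta\ell}2+\frac{\eta^2y^3}6 .\label{yl}
\end{align}
The last bound also holds if $\ell\le0$. Thus $y+\ell\le2/\eta-y+\eta y^3/3$. Note also that $X(1+y)\le(1-\eta y)X(1)$ for $0\le y\le\min\{1,L-1\}$.

For the maximum, $\eta=1.4$. The last remark gives $L-1\le1/\eta$, so we may take $y=L-1$. If $y\le0.22$ we use $\ell<1$, and otherwise we use \eqref{yl}. In both cases $y+\ell\le1.22$.

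For the minimum, $\eta=0.86$. If $L\le2$, the same argument, split at $y=0.72$, gives $L-1+\ell\le1.72$. If $L>2$, then \eqref{yl} with $y=1$ gives $\ell\le0.613$. In this case $X(t)\ge\eta(2-t)X(1)$ on $[1,2]$. With $y=\min\{1,L-2\}$ we get
\[
(1-\eta)X(1)\ge X(2)\ge\eta\int_1^{1+y}X\ge\eta^2\big(y-y^2/2\big)X(1).
\]
So $y\le0.212$ and $L-1+\ell\le1.83$. Now \eqref{Tsum} gives $T\le5.05$.
\end{IEEEproof}

\subsection{Absence of limit cycles}
\begin{lemma}\label{nocycle}
Equation \eqref{scalar} has no non-constant periodic solution in $\mathcal A$.
\end{lemma}

The proof compares the first two harmonics of such a solution. Steps 1 to 3 show that the first harmonic dominates and that its frequency is close to $\omega_c$. Steps 4 and 5 show that the second harmonic then damps the first too strongly for the oscillation to persist.

\begin{IEEEproof}
Let $u$ be such a solution, and let $\omega=2\pi/T\ge1.24$. We regard periodic functions as functions of $\theta=\omega t$. A prime denotes $d/d\theta$, $\langle\cdot\rangle$ is the mean, and $\|X\|^2=\langle|X|^2\rangle$. In this proof only, $u_n$, $\zeta_n$ and $s_n$ denote Fourier coefficients. Put
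\[
v_n=nu_n,\qquad z_n=|v_n|,\qquad Z^2=\sum_{n\ge1}z_n^2,\qquad H^2=\sum_{n\ge2}z_n^2,\qquad R^2=\sum_{n\ge3}z_n^2,
\]
\[
\varpi=\sqrt{\omega^2+a^2},\qquad \Lambda=\frac b\varpi,\qquad \epsilon=\frac g\varpi,\qquad \Gamma=\Lambda+\epsilon,\qquad
\psi=\frac\pi2-\omega+\arctan\frac a\omega .
\]
Since $\int_0^T\dot u^2dt=4\pi\omega Z^2$, Lemma \ref{period} gives
\begin{equation}\label{Z}
Z^2\le0.2\Lambda,\qquad \Lambda\le1.311,\qquad Z\le0.513,\qquad\psi\le0.394 .
\end{equation}
As a function of $\omega$, the angle $\psi$ vanishes at $\omega_c$ and has slope at most $-1$. Hence $b\le b_c$ implies
\begin{equation}\label{Lam}
\Lambda\le1\quad\text{if }\psi\le0,\qquad\qquad \Lambda\le\frac{\omega_c}\omega\le\frac1{1-2\psi/\pi}\quad\text{if }\psi\ge0 .
\end{equation}

\emph{Step 1: the remainder.} Equation \eqref{scalar} at time $t+1$ can be written as
\begin{equation}\label{rem}
ce^u=c+gu-\dot u^+-au^++r,\qquad r=c(e^\zeta-1-\zeta)+qmg\,u^+\!\int_0^1(e^{\xi}-1)\,d\vartheta,
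\end{equation}
where $\zeta=\delta(u-mu^+)$ and $\xi=u-\vartheta\delta mu^+$. We have $c\ge1.4$, $qmg\le0.000611$, $|\zeta|\le0.082$ and $\xi\le0.676$. Consequently
\begin{gather*}
|e^\zeta-1-\zeta|\le0.515\zeta^2,\qquad|e^\zeta-1|\le1.043|\zeta|,\\
e^\xi\le1.97,\qquad|e^\xi-1|\le1.43|\xi|,\qquad|e^\xi-1-\xi|\le0.64\xi^2 .
\end{gather*}
Any shift-invariant seminorm of $\xi$ is at most $1.054$ times that of $u$.

These bounds give $\langle|r|\rangle\le0.0055c\|u\|^2$, and $\|u\|^2\le u_0^2+2Z^2$. Averaging \eqref{rem}, we get $|\langle e^u\rangle-1|\le0.017|u_0|+0.011Z^2$. Jensen's inequality and the first Lebedev--Milin inequality \cite[Chapter 5]{Duren} state that
\[
0\le\log\langle e^u\rangle-u_0\le\sum_{n\ge1}n|u_n|^2 .
\]
The sum is at most $Z^2$, and so $|u_0|\le1.03Z^2$ and $\|u\|\le1.52Z$. The Cauchy--Schwarz inequality gives $\|u-u_0\|_\infty\le2.57Z$. Hence $\|u\|_\infty\le3Z$; for $Z\ge0.35$ this follows instead from $|u|\le1.03$.

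Suppose that $\|c\zeta\|_\infty\le\lambda_1Z$ and $\|c\zeta\|,\|c\zeta'\|\le\lambda_2Z$. Estimating the two terms of $r$ separately gives
\begin{equation}\label{rb}
\begin{gathered}
\|r\|_\infty\le(0.043\lambda_1+0.002)Z,\qquad \|r\|\le(0.368\lambda_1\lambda_2+0.0042)Z^2,\\
\|r'\|\le(0.745\lambda_1\lambda_2+0.0093)Z^2 .
\end{gathered}
\end{equation}
Since $c|\zeta_0|\le|u_0|/64$ and $c|\zeta_n|\le\frac9{64}|u_n|$, we may take $\lambda_1=0.37$ and $\lambda_2=0.2$.

\emph{Step 2: the equations for the harmonics.} Let $f=(ce^u-r)/\varpi$ and $s=(ru'-r')/\varpi$. Then
\begin{equation}\label{stein}
f'=fu'+s .
\end{equation}
Put $\varsigma=0.064/\omega$. Since $0.357\le e^u\le1.859$, the bounds \eqref{rb} give
\begin{equation}\label{sb}
|f-1.108\Gamma|\le0.758\Gamma,\qquad \Big(\sum_{n\ge1}|s_n|^2\Big)^{1/2}\le\varsigma Z^2,\qquad \frac{|s_0|}2\le\frac{0.023Z^3}\omega .
\end{equation}
By \eqref{rem}, the mean of $f$ is $\widehat\Lambda+\epsilon$, and its $n$th coefficient is $\gamma_nv_n$ for $n\ge1$, where
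\[
\widehat\Lambda=\Lambda+\frac{(g-a)u_0}\varpi,\qquad \gamma_n=\mu_n+\frac\epsilon n,\qquad \mu_n=-\frac{\ii\omega+a/n}\varpi\,e^{\ii n\omega}.
\]
We have $\mu_1=e^{-\ii\psi}$ and $0.998\le|\mu_n|\le1$. Moreover
\begin{equation}\label{args}
(n-1)\frac\pi2-n\psi\ \le\ \arg\mu_n=n\omega-\frac\pi2-\arctan\frac a{n\omega}\ \le\ n\omega-\frac\pi2 .
\end{equation}
The $n$th coefficient of \eqref{stein} is
\[
(n\mu_n-\widehat\Lambda)v_n=\sum_{l=1}^{n-1}\gamma_lv_lv_{n-l}+\sum_{l\ge1}(\bar\gamma_l-\gamma_{n+l})\bar v_lv_{n+l}-\ii s_n .
\]
For $n=0,1,2$, the Cauchy--Schwarz inequality gives
\begin{gather}
|z_1^2\sin\psi-z_2^2\im\mu_2|\le R^2+|s_0|/2,\label{h0}\\
(\mu_1-\widehat\Lambda)v_1=(\bar\gamma_1-\gamma_2)\bar v_1v_2+\mathcal E_1,\qquad|\mathcal E_1|\le2.04HR+|s_1|,\label{h1}\\
(2\mu_2-\widehat\Lambda)v_2=\gamma_1v_1^2+\mathcal E_2,\qquad|\mathcal E_2|\le2.04ZR+\varsigma Z^2 .\label{h2}
\end{gather}

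To bound $R$, let $\phi=\sum_{n\ge3}\gamma_nv_ne^{\ii n\theta}$. Let the subscripts $\le$ and $>$ denote the parts of a function with $|n|\le2$ and $|n|>2$. Then
\[
fu'=1.108\Gamma u_>'+(f-1.108\Gamma)u_>'+f_\le u_\le'+(\phi+\bar\phi)u_\le' .
\]
Multiply \eqref{stein} by $\bar\phi$, average, and take imaginary parts. The last term contributes nothing, because $\langle|\phi|^2u_\le'\rangle$ is real and $\langle\bar\phi^2u_\le'\rangle=0$. With $J=\max\{|\gamma_1+\gamma_2|,|\gamma_2|\}$ we obtain
\[
\sum_{n\ge3}\big(n-1.108\Gamma\re\gamma_n^{-1}\big)|\gamma_nv_n|^2\le\|\phi\|\big(0.758\Gamma R+JZz_2+\varsigma Z^2\big).
\]
For $n\ge3$ we have $0.98\le|\gamma_n|\le1.017$ and $|\arg(\gamma_n/\mu_n)|\le0.051/n$. In particular $\|\phi\|\ge0.98R$. Therefore
\begin{equation}\label{tail}
KR\le JZz_2+\varsigma Z^2,\qquad K=0.98\min_{n\ge3}\big(n-1.108\Gamma\re\gamma_n^{-1}\big)-0.758\Gamma .
\end{equation}

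\emph{Step 3: the frequency.} If $\omega\ge3.3$, then $\Gamma\le0.512$ and $|\gamma_n|\ge0.98$ for all $n\ge1$. Then \eqref{stein} and \eqref{sb} give $0.98\|u'\|\le\|f'\|\le0.97\|u'\|$, which is impossible. So $\omega<3.3$ and $\psi\ge-1.73$.

Put $\Delta=|2\mu_2-\widehat\Lambda|$, $\rho=JZ/K$ and $y=H/Z$. When $K>0$ and $\Delta>2.04Z\rho$, the relations \eqref{h2}, \eqref{tail} and \eqref{h0} give
\begin{equation}\label{boot}
\begin{gathered}
\frac yZ=\frac H{Z^2}\le\sqrt{1+\rho^2}\;\frac{(1+\epsilon)(1-y^2)+\varsigma(1+2.04Z/K)}{\Delta-2.04Z\rho}+\frac\varsigma K,\\
(1-y^2)|\sin\psi|\le y^2+\frac{0.023Z}\omega .
\end{gathered}
\end{equation}

Suppose first that $0\le\psi\le\psi_0$, where $0.1\le\psi_0\le0.394$. Then $\pi/2-\psi_0\le\omega\le\omega_c\le\pi/2+0.05$ and $\widehat\Lambda\ge0.85$. By \eqref{args}, the argument of $\gamma_3$ is within $3\psi_0+0.02$ of $\pi$, and $\cos\arg\gamma_4\le0.213$. Treating $n=3$, $n=4$ and $n\ge5$ separately in $K$, we find
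\begin{gather*}
K\ge\min\Big\{2.94-\Gamma\big(0.758-1.06\cos(3\psi_0+0.02)\big)_+,\ \ 3.92-\Gamma,\ \ 4.9-1.87\Gamma\Big\},\\
J\le\sqrt{2+2\sin\psi_0}+1.5\epsilon,\qquad \Delta^2\ge3.98+\min_{t\ge0.85}\big(t^2-4t\sin2\psi_0\big).
\end{gather*}

Suppose next that $\psi\le0$. Then $\Gamma\le1.04$, $J\le\sqrt2+1.5\epsilon$ and $\re\mu_2\le0.312$, so $\Delta\ge1.89$. If $\omega\le2.07$, then $\re\gamma_3\le0$ and $K\ge1.97$. If $\omega\ge2.07$, then $\Gamma\le0.816$ and $K\ge2.94-1.87\Gamma\ge1.4$. If $-0.15\le\psi\le0$, we also have $\re\mu_2\le0$ and $\widehat\Lambda\ge0.78$, so $\Delta\ge2.14$.

Insert these bounds in \eqref{boot}, together with \eqref{Z}, \eqref{Lam} and $\epsilon\le1/(16\omega)$. The first line becomes a quadratic inequality for $y$, and the second line then bounds $|\psi|$. The outcome is as follows.
\[
\begin{array}{c|ccccc|cc}
\text{range of }\psi&\omega\ge&\Lambda\le&K\ge&J\le&\Delta\ge&y\le&|\psi|\le\\ \hline
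{[0,0.394]}&1.240&1.311&2.35&1.74&1.40&0.490&0.335\\
{[0,0.335]}&1.240&1.272&2.42&1.71&1.56&0.430&0.241\\
{[0,0.241]}&1.329&1.182&2.60&1.65&1.76&0.354&0.154\\
{[0,0.154]}&1.416&1.109&2.74&1.59&1.91&0.307&0.113\\
{[0,0.113]}&1.457&1.078&2.79&1.56&1.98&0.289&0.100\\ \hline
{[-1.73,0]}&1.570&1&1.40&1.48&1.89&0.350&0.150\\
{[-0.15,0]}&1.570&1&1.97&1.48&2.14&0.274&0.100
\end{array}
\]
Within each block, the conclusion of a row is the hypothesis of the next. The last row of each block, with \eqref{boot}, shows that
\begin{equation}\label{near}
|\psi|\le0.1,\qquad1.47\le\omega\le1.72,\qquad Z\le0.463,\qquad H\le0.29Z,\qquad H\le0.68Z^2 .
\end{equation}

\emph{Step 4: sharper bounds on the remainder.} Now $c|\zeta_1|=|g-mge^{\ii\omega}|z_1\le0.1075z_1$. Together with \eqref{near}, this allows $\lambda_1=0.29$ and $\lambda_2=0.157$ in \eqref{rb}. So $\|r\|\le0.021Z^2$, and we may take $\varsigma=0.031$ from now on.

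Let $X_e$ and $X_o$ be the parts of $X$ made of even and of odd harmonics, that is, $\frac12(X(\theta)\pm X(\theta+\pi))$. Since $\|u_e-u_0\|^2\le H^2/2$, we have $\|u_e\|\le1.14Z^2$ and $\|c\zeta_e\|\le0.07Z^2$. We use the identities
\begin{align*}
(e^\zeta-1-\zeta)_o&=(e^{\zeta_e}-1)\sinh\zeta_o+(\sinh\zeta_o-\zeta_o),\\
\big(u^+(e^\xi-1)\big)_o&=u^+_e\,(e^\xi)_o+u^+_o\,(e^\xi-1)_e .
\end{align*}
The first contributes at most $(0.0152+0.0012)Z^3$ to $\|r_o\|$. In the second, $\|u_o\|_\infty\le2.57Z$, $\|(e^\xi)_o\|_\infty\le5.34Z$ and $\|(e^\xi-1)_e\|\le\|\xi_e\|+0.64\|\xi^2\|\le4.45Z^2$. It therefore contributes at most $0.011Z^3$, and $\|r_o\|\le0.028Z^3$. It follows that
\begin{equation}\label{fine}
|s_1|\le\frac{\sqrt2Z\|r\|+\|r_o\|/\sqrt2}\varpi\le0.034Z^3,\qquad
\frac{|s_0|}2\le\frac{H\|r\|+Z\|r_o\|}{\sqrt2\,\varpi}\le0.021Z^4 .
\end{equation}

Since $|\gamma_1|\ge1$ and $z_1^2\ge0.915Z^2$, equation \eqref{h2} also gives the lower bound
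\begin{equation}\label{low}
\Delta z_2\ge0.884Z^2-0.945R .
\end{equation}
Suppose that $\psi\le0$. Then $\Delta\le3.01$, and \eqref{tail} gives $R\le0.337z_2+0.016Z^2$. By \eqref{low}, $Z^2\le4z_2$ and $R\le0.41z_2$. Also $\im\mu_2\ge0.95$. So \eqref{h0} and \eqref{fine} give $z_1^2\sin\psi\ge(0.95-0.17-0.34)z_2^2>0$, a contradiction. Hence $0<\psi\le0.1$.

\emph{Step 5: the contradiction.} Write $\arg\mu_2=\pi/2-2\psi+\chi$, where
\[
\chi=2\arctan\frac a\omega-\arctan\frac a{2\omega},\qquad 0.99\epsilon\le\frac a\varpi\le\chi\le0.08 .
\]
Then
\begin{equation}\label{reals}
-0.08\le\re\mu_2\le0.2-\chi,\qquad-0.08\le\re(\mu_1\mu_2)\le0.3-\chi .
\end{equation}
Since $\widehat\Lambda\le1.071$, we have $\Delta\le2.35$. Step 3 with $\psi_0=0.1$ gives $K\ge2.8$ and $J\le1.55$, so $R\le0.257z_2+0.012Z^2$. Now \eqref{low}, \eqref{h0} and \eqref{fine} yield
\begin{equation}\label{sizes}
Z^2\le3z_2,\qquad R\le0.3z_2,\qquad H^2\le1.09z_2^2,\qquad z_1^2\sin\psi\le1.28z_2^2 .
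\end{equation}

Let $Q=1-\gamma_2/\bar\gamma_1$. Multiply \eqref{h1} by $\bar v_1$, eliminate $\bar v_1^2$ with the conjugate of \eqref{h2}, and take real parts. This gives
\begin{equation}\label{key}
\re\big[Q(1-2\bar\mu_2)\big]z_2^2\le(\widehat\Lambda-\cos\psi)z_1^2-(\widehat\Lambda-1)z_2^2\re Q+|\mathcal E_1|z_1+|Q||\mathcal E_2|z_2 .
\end{equation}

For the left side, write $Q=1-\mu_1\mu_2-\epsilon(\frac12-\mu_1\mu_2)/\bar\gamma_1$. By \eqref{reals}, $|\frac12-\mu_1\mu_2|\,|1-2\bar\mu_2|\le2.7$. Hence
\begin{align*}
\re\big[Q(1-2\bar\mu_2)\big]&\ge1-\re(\mu_1\mu_2)-2\re\mu_2+2|\mu_2|^2\cos\psi-2.7\epsilon\\
&\ge2.28+3\chi-2.7\epsilon\ \ge\ 2.28 .
\end{align*}

For the right side, note that $|Q|\le(|1-\mu_1\mu_2|+\epsilon/2)/(1+0.99\epsilon)\le1.47$ and $0\le z_2^2\re Q\le z_1^2$. By \eqref{Lam} and \eqref{sizes}, the first two terms add up to at most
\[
\big(\max\{\widehat\Lambda,1\}-\cos\psi\big)z_1^2\le\big(0.732\sin\psi+0.011Z^2\big)z_1^2\le1.04z_2^2 .
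\]
By \eqref{h1}, \eqref{h2}, \eqref{fine} and \eqref{sizes}, the other two terms are at most $0.61z_2^2$ and $0.56z_2^2$. Thus \eqref{key} gives $2.28z_2^2\le2.21z_2^2$. This is impossible, because $z_2\ge Z^2/3>0$.
\end{IEEEproof}

\subsection{Global stability}
We now prove Result \ref{main} for the single bottleneck. For $b\le1.4$ it follows from Lemma \ref{amp}. For $1.4<b\le b_c$, statement (a) and Lemma \ref{nocycle} show that every $\omega$-limit set contains the unique equilibrium $0$. So it suffices to show that $0$ is locally asymptotically stable. For $b<b_c$ this follows from the linearisation.

Let $b=b_c$. As in \cite{GJR}, multiply the right side of the equation by a parameter $\kappa$. This replaces $g$ by $\kappa g$. For $\kappa<1$, assumption \eqref{H} persists and \eqref{cond} is strict. The centre manifold theorem \cite[Chapters IX and X]{DGVW} gives, for $\kappa$ near $1$, a planar system with a return map $\Pi_\kappa$. This map is defined on a fixed interval $(0,\varrho_0]$ of radii and depends continuously on $\kappa$.

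By Lemma \ref{nocycle}, $\Pi_\kappa$ has no fixed point for $\kappa\le1$. For $\kappa<1$ we have $\Pi_\kappa(\varrho)<\varrho$ for small $\varrho$, and hence on the whole interval. Letting $\kappa\to1$ gives $\Pi_1(\varrho)\le\varrho$, and equality is excluded. So $0$ is asymptotically stable on the centre manifold. The remaining roots have negative real part, so $0$ is locally asymptotically stable for \eqref{scalar}.

This proves Result \ref{main} for the single bottleneck. In particular, the attractor of the scalar equation is $\{0\}$.

\section{Multiple bottlenecks}\label{sec:multi}
\subsection{Necessary and sufficient condition for global stability}\label{sec:sync}
Now let $\mathcal A$ be the attractor of the coupled system \eqref{sys}. We show that it lies on the diagonal. The main point is that suitable extrapolations of $u_1$ and $u_2$ satisfy the scalar inequality of Lemma \ref{onesided}. As a result, the average load cannot be large at a time when the two windows are far apart.

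\begin{lemma}\label{sync}
On $\mathcal A$ we have $u_1=u_2$.
\end{lemma}
\begin{IEEEproof}
Put $\bar u=(u_1+u_2)/2$ and $d=(u_1-u_2)/2$, and suppose that $D=\max_{\mathcal A}|d|>0$. On $\mathcal A$, system \eqref{sys} reads
\[
\dot u_j=c\big(E_j-\Theta_jF_j^-\big),\qquad E_j=W_j^-W_j^{-m},\qquad\Theta_j=\Theta(u_j),
\]
where
\[
F_j=\tfrac12\big(e^{u_j}+W_j\overline W^B\big)=\tfrac12e^{\bar u}\big(e^{\pm d}+e^{\pm\delta d}\cosh^B\delta d\big),
\]
with the upper signs for $j=1$.

\emph{Step 1: rough bounds.} Lemma \ref{onesided} with $\lambda=127/256$ gives $e^{u_j}\le4.28$. Hence $F_j\le4.28$ and $W_j^-\le e^{4.28g}W_j$. Consider the minimum of $W_j$ over $\mathcal A$. If $W_j^->1$ there, then $W_j^{-m}\le e^{4.28mg}<1.85$. Otherwise convexity gives $P_j\le\frac12+\frac14(1+4.28)=1.82$, and $\dot W_j=0$ gives $W_j^{-m}=(1-q)P_j/(1-qP_j)\le1.85$. So throughout $\mathcal A$,
\begin{equation}\label{rough}
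W_j^{-m}\le1.85,\qquad E_j\le e^{4.28g}\sqrt{1.85}\le1.8,\qquad0.992\le\Theta_j\le1.007 .
\end{equation}

\emph{Step 2: the restoring force.} For $0\le y\le D$ define
\[
\Psi(y)=y\,e^{1-y/D}\quad\text{if }D\le1,\qquad\qquad\Psi(y)=\frac32\,\frac{1-e^{-2y}}{1+e^{-D}}\quad\text{if }D>1 .
\]
This function is increasing and concave. We claim that
\begin{equation}\label{force}
1.007\,c\,\frac{|F_1-F_2|}2\le1.26\,\Psi(|d|).
\end{equation}
By symmetry it suffices to consider times at which $d\ge0$. Jensen's inequality gives $\overline W^B(W_1-W_2)\le\delta(e^{u_1}-e^{u_2})$ at these times, so
\begin{equation}\label{Fdiff}
0\le c(F_1-F_2)\le(b+2g)e^{\bar u}\sinh d,\qquad b+2g\le1.75 .
\end{equation}

Let $D>1$. At all times $F_1\ge\frac12(1+e^{-D})e^{u_1}$, so Lemma \ref{onesided} gives $e^{u_1}\le4.28/(1+e^{-D})$. Since $2e^{\bar u}\sinh d=e^{u_1}(1-e^{-2d})$, the claim follows from \eqref{Fdiff}.

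Let $D\le1$. Put $\vartheta=(1/D-1)/2\ge0$ and $S=\sinh D/D\in[1,1.176]$, and consider
\[
x=\bar u+d/D=(1+\vartheta)u_1-\vartheta u_2 .
\]
Bernoulli's inequality gives $(1+\vartheta)E_1-\vartheta E_2\le E_1^{1+\vartheta}E_2^{-\vartheta}=e^{\delta(x^--mx)}$. Hence
\begin{equation}\label{extra}
\dot x\le c\Big(e^{\delta(x^--mx)}-\Theta_1\Phi^--\vartheta(\Theta_1-\Theta_2)F_2^-\Big),\qquad\Phi=(1+\vartheta)F_1-\vartheta F_2 .
\end{equation}
By \eqref{rough}, $\vartheta|\Theta_1-\Theta_2|\le2\vartheta D\cdot1.85q\delta m\le0.0145\delta m$. We bound $\Phi$ and $F_2$ according to the sign of $d$.
\begin{itemize}
\item If $d\ge0$, then $F_2\le e^x$ and $2\Phi e^{-x}\ge(1+\cosh d+D^{-1}\sinh d)e^{-d/D}$. The last expression decreases in $d$, and $1+\cosh D\ge2S$. So $\Phi\ge\frac{3S}{2e}e^x$.
\item If $d<0$, put $y=|d|/D\le1$. Then $F_2\le e^{x+2}$ and $2\Phi e^{-x}\ge e^y\big(2-(1+\delta)y\big)\ge1.8$, because $\delta\le1/3$.
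\end{itemize}
Since $\delta m\le2/3$, in both cases \eqref{extra} gives the hypothesis of Lemma \ref{onesided} with
\[
\lambda=\frac{3S}{2e}\,(0.992-0.027\delta m)\le0.65 .
\]
Therefore $e^{\bar u}\le2.12\lambda^{-1}e^{-d/D}$ on $\mathcal A$. For $d\ge0$ we have $\sinh d\le Sd$, and \eqref{Fdiff} gives
\[
c\,\frac{F_1-F_2}2\le\frac{2.12}3\cdot\frac{b+2g}{0.992-0.027\delta m}\,\Psi(d).
\]
The second fraction on the right is at most $1.77$. To see this, use $\delta m\le0.054$ if $b>1.4$, and $\delta m\le2/3$ otherwise. This proves \eqref{force}.

\emph{Step 3: the overshoot.} Fix $t$ and treat $\overline W^-$ as a constant. Then $\dot u_j=\mathcal G(u_j,u_j^-)$ for both $j$, where
\[
\mathcal G(u,\xi)=c\big(E-\Theta(u)F(\xi)\big),\qquad E=e^{\delta(\xi-mu)},\qquad F(\xi)=\tfrac12\big(e^\xi+e^{\delta\xi}(\overline W^-)^B\big).
\]
With $P=e^{-\delta\xi}F$, and since $dF/d\xi>\delta F$,
\[
-\frac{\partial\mathcal G}{\partial u}=mgE(1-qP),\qquad-\frac{\partial\mathcal G}{\partial\xi}=c\Theta\frac{dF}{d\xi}-gE>-gE(1-qP).
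\]
Average these derivatives along the segment joining $(u_1,u_1^-)$ to $(u_2,u_2^-)$, on which the bounds \eqref{rough} persist. With \eqref{force}, this gives
\begin{equation}\label{deq}
\dot d=-Ad-\mathcal Kd^-,\qquad0<A\le0.141,\qquad\mathcal K>-A,\qquad\mathcal K|d^-|\le1.26\Psi(|d^-|).
\end{equation}

By symmetry, some solution in $\mathcal A$ has $d(t_0)=D$. Since $\dot d(t_0)=0$, \eqref{deq} forces $d(t_0-1)<0$. Put the last zero before $t_0$ at time $0$. Then $t_0<1$ and
\begin{equation}\label{over}
D\le\int_0^1|\mathcal Kd^-|\,dt .
\end{equation}
As $\Psi\le3/2$, this gives $D\le\max\{1.89,0.141D\}$, so $D\le1.89$. Concavity then gives $\Psi(y)\ge y/2$. Hence $|\mathcal Kd^-|\le1.26\Psi(|d^-|)$ at all times, whatever the sign of $\mathcal K$.

Put $\Omega=1.26\Psi(D)$, so that $D\le\Omega$ by \eqref{over}. Integrating \eqref{deq} backwards gives $|d(-t)|\le\min\{D,y(t)\}$, where $\dot y=\Omega+0.141y$ and $y(0)=0$. The function $y$ reaches $D$ by time $1$. Substituting in \eqref{over}, we obtain
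\[
D\le\Omega-\int_0^D\frac{1-\Psi(y)/\Psi(D)}{1+0.141y/\Omega}\,dy
\le\Omega-\int_0^D\Big(1-\frac{\Psi(y)}{\Psi(D)}\Big)\Big(1-\frac{0.141y}D\Big)dy .
\]
If $D\le1$, the last integral equals $D\big(3-e-0.141(5.5-2e)\big)>0.27D$. Since $\Omega=1.26D$, we get $D<0.99D$. If $D>1$, the integral is at least $0.859\big(\frac12-\frac D{e^{2D}-1}\big)>0.29$. We get $D<1.89(1-e^{-D})-0.29$, which is false for every $D\ge1$. Hence $D=0$.
\end{IEEEproof}

By Lemma \ref{sync}, $\mathcal A$ consists of solutions of the scalar equation that are bounded on $\mathbb R$. By Section \ref{sec:single}, the only such solution is $0$. So $\mathcal A=\{0\}$. A global attractor is stable and attracts every solution, and this completes the proof of Result \ref{main}.

\subsection{Hopf bifurcation with unequal routers}
The model of \cite{GJR} allows the core router to have its own buffer size and capacity, which then appear in the second term of $p_j$. Result \ref{main} does not extend to this generality. The obstruction is a subcritical Hopf bifurcation, as discussed for Wright-type equations in \cite{BR}.

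\begin{result}\label{counter}
Take the default protocol parameters, a common round trip time, and two identical edge routers with buffers of $30$ packets. For every sufficiently large core buffer $B_0$, there are capacities for which $w^*>16$, the equilibrium is locally asymptotically stable, and a non-constant periodic solution exists.
\end{result}
\begin{IEEEproof}
We use $w^*$ as the parameter; it determines $g$ and $q$. Choose the capacities so that a fraction $B_0^{-2}$ of the equilibrium loss occurs at the core. Near the equilibrium, solutions with $w_1=w_2=w^*W$ satisfy
\[
\dot W=gW^-\Big(W^{1-m}-\big(qW^{1-m}+(1-q)W\big)P(W^-)\Big),
\]
where $P(W)=(1-B_0^{-2})W^{30}+B_0^{-2}W^{B_0}$. As $B_0\to\infty$, we have $P'(1)\to30$ and $P'''(1)\to\infty$, while $P''(1)$ stays bounded.

The characteristic equation is $s+a+be^{-s}=0$, with $b=gP'(1)$. As $g$ increases, $b$ crosses $b_c$ transversally at a value $g<0.055$, where $w^*>16$. This value converges as $B_0\to\infty$.

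At this Hopf point, all Taylor coefficients of order at most three stay bounded, with one exception. The coefficient of $(W^--1)^3$ is $-\frac g6P'''(1)+O(1)$. The normal form formula \cite[Chapter X]{DGVW} then shows that the first Lyapunov coefficient is a positive multiple of
\[
\frac g2P'''(1)\,\re\frac{a+\ii\omega_c}{b_c(1+a+\ii\omega_c)}+O(1).
\]
This is positive for large $B_0$. The bifurcation is therefore subcritical, and periodic solutions exist for $b$ slightly below $b_c$.

For these parameters the symmetric mode is linearly stable. The antisymmetric mode has the same characteristic equation with the smaller gain $30(1-B_0^{-2})g$, so it is stable too.
\end{IEEEproof}

\section{Impact on buffer sizing}\label{sec:sizing}
Take the default protocol parameters. By \eqref{equil}, $w^*\ge16$ exactly when $C'\tau\ge16(129n_0)^{1/B}$.

Consider the values $C'=140$ packets per second and $\tau=0.2$ seconds used in \cite{GJR}. Then \eqref{H} holds in both topologies for every $B\ge10$. At $B=28$ we have $b_c\approx1.616$, while $b\approx1.596$ for the single bottleneck and $b\approx1.605$ for the multiple bottleneck topology. For $10\le B\le27$ we have $b<\pi/2$, and for $B\ge29$ we have $b>1.625$.

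So, among buffers of at least $10$ packets, both models are globally asymptotically stable exactly for $B\le28$. By comparison, the simple rule $\alpha B<\pi/2$ of \cite{GJR} guarantees local stability for $B\le12$.

\section{Conclusions}\label{sec:concl}
We studied Compound TCP on a single bottleneck and on the symmetric multiple bottleneck topology, with a common round trip time and under the bounds \eqref{H}. In this setting the linearised model gives the exact range of globally stable buffer sizes. No limit cycle, of any amplitude, exists until the Hopf boundary has been crossed. With unequal routers, a limit cycle can appear before that boundary.

Two cases are not covered. With the default parameters, our estimates do not reach equilibrium windows below $16$ packets. They also do not treat unequal round trip times, where the reduction to a scalar equation is no longer available.

\end{document}
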